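# Oracle-Efficient Estimation of Multiple Matrix Gaussian Graphs in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

An oracle who knows a Gaussian graph faces a smaller Cramér–Rao bound than a statistician who does not. In this article, we determine when that bound can be attained. Suppose that $n$ subjects each supply a $p\times q$ matrix, the spatial covariance is well conditioned, and the temporal covariance is arbitrary and unknown. For every graph of maximum degree $d$, the minimax ratio of the mean squared error of a Fisher-transformed partial correlation to its oracle bound exceeds one by an amount of order $d/(nq)+q/(np)$, up to a term $O\{1/(nq)\}$, whenever this amount is small. No upper bound on $p$ is needed. For independent vectors, the same construction gives an exactly unbiased precision matrix estimator that meets the Cramér–Rao bound in all directions up to a factor $1+O(d/n)$. For multiple unknown graphs, we obtain exact recovery and oracle-efficient confidence intervals in polynomial time, under the usual minimum signal condition and with no further sparsity condition.

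**Key Words:** Covariance selection; Cramér–Rao bound; Gaussian graphical model; Matrix normal distribution; Oracle property; Second-order efficiency.

## 1 Introduction

A Gaussian graphical model represents conditional independence by zeros of the precision matrix. Since Dempster (1972), one reason for locating these zeros has been to estimate the remaining parameters more accurately. The oracle property of Fan and Li (2001) expresses this aim: a procedure should find the zeros, and then estimate the other parameters with the variance available to someone who knew them. In this article, we ask how much data that takes.

Our starting point is Zhu and Li (2018), who estimated several brain connectivity graphs from region-by-time matrices. They proved that a nonconvex penalized estimator coincides with the maximum likelihood estimator (MLE) constrained to the true graphs. Write $N=(n-1)q$, and let $d$ be the maximum degree. Their theorems require $N\gtrsim d^2\log p$, with constants that depend on two $\ell_\infty$ operator norms. These norms can diverge even when all eigenvalues are bounded. Zhu and Li left inference open. Moreover, agreement with the constrained MLE does not settle the question of efficiency, since that MLE can have far more parameters than there are observations.

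The available efficiency theory falls into three groups. The first concerns the likelihood. Fan et al. (2009) obtained the oracle variance in fixed dimension, and the exponential family theory of Portnoy (1988) needs far fewer parameters than observations. Fan et al. (2014) and Loh and Wainwright (2017) proved agreement with the constrained MLE in high dimensions, again with $\ell_\infty$ conditions and sample sizes at least quadratic in $d$.

The second group concerns inference without selection. Ren et al. (2015) and Janková and van de Geer (2015) obtained asymptotic normality under conditions that include $d=o(\sqrt N/\log p)$. Their variance is that of the complete graph. The matrix-valued methods of Chen and Liu (2019) and Liu et al. (2024) have this variance inflated by temporal dependence. For Kronecker models without a graph, see Franks et al. (2021) for rates and McCormack and Hoff (2023) for efficiency comparisons.

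The third group takes the graph as known. Wiesel et al. (2010) gave the minimum variance unbiased estimator for decomposable graphs. Meng et al. (2014) and Le and Zhong (2022) studied estimators built from neighborhoods. These apply to any graph, but in general do not reach the information bound.

We show that the oracle bound is attainable if and only if

$$\varepsilon=\frac{d}{(n-1)q}+\frac{q}{(n-1)p}\longrightarrow 0, \tag{1}$$

and that $\varepsilon$ gives the order of the unavoidable inefficiency. Both directions hold for every graph. To our knowledge, the attainability is new even for independent vectors and bounded degree. When the graphs are unknown, the minimum signal conditions of Zhu and Li (2018) already force $d/N\to0$. Their sparsity and $\ell_\infty$ assumptions can therefore be dropped. A different estimator is necessary for this, because the constrained MLE can fail to be root-$N$ consistent once $d\gg\sqrt N$.

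The proof rests on two observations. First, the errors of the $p$ neighborhood regressions are nearly orthogonal, however much the neighborhoods overlap. Second, a correction that is linear in an unbiased pilot needs its weights to be accurate only in each fixed direction, in mean square. We never need a matrix to be consistent in operator norm, and so no union bound over nodes is taken.

Section 2 defines the benchmark, Section 3 constructs the estimator, Section 4 states the results, and Section 5 discusses their limits. The Supplementary Appendix contains the proofs.

## 2 Model

### 2.1 Oracle information bound

In group $k=1,\dots,K$, we observe independent $p\times q$ matrices

$$X_{k1},\dots,X_{kn_k}\sim N(\mu_k,\Sigma_k\otimes T_k),$$

and the groups are independent. The mean $\mu_k$ is unknown. The temporal covariance $T_k$ is any positive definite matrix. When it is unknown, we fix the scale by $\operatorname{tr}\Sigma_k=p$. We omit $k$ when considering one group. Orthonormal contrasts of the subjects give $m=n-1$ independent matrices $Y_l\sim N(0,\Sigma\otimes T)$, and $N=mq$.

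Let $G$ be a graph with $|G|$ edges and maximum degree $d\ge1$. Let $\mathcal L$ be the space of symmetric matrices whose off-diagonal entries vanish outside $G$, and suppose that $\Omega=\Sigma^{-1}\in\mathcal L$. Write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, $\|\cdot\|_F$ for the associated norm, and $\|\cdot\|$ for the spectral or Euclidean norm. Let $\Pi$ be the orthogonal projection of $\mathbb R^{p\times p}$ onto $\mathcal L$. For positive definite $B$, define

$$\mathcal H_B:\mathcal L\to\mathcal L,\qquad \mathcal H_B(M)=\Pi(BMB),$$

and put $\mathcal H=\mathcal H_\Sigma$. If $G$ and $T$ are known, the contrasts have Fisher information $N\mathcal H/2$. The Cramér–Rao bound for $\langle A,\Omega\rangle$, $A\in\mathcal L$, is therefore $v(A)/N$, where

$$v(A)=2\langle A,\mathcal H^{-1}A\rangle .$$

For an edge $e=\{i,j\}$, our target is the partial correlation on Fisher's scale,

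$$\zeta_e=\zeta_e(\Omega)=\operatorname{artanh}\big(-\omega_{ij}/\sqrt{\omega_{ii}\omega_{jj}}\big).$$

Let $A_e\in\mathcal L$ be its gradient, and put $v_e=v(A_e)$. Enlarging $\mathcal L$ can only increase the bound, and the complete graph gives Fisher's value one. Hence $v_e\le1$.

The gap can be large. Consider the chain $3-1-2-4$, with marginal correlation $r$ on the outer edges and $t$ on the middle edge. Then $\zeta_{12}=(1-r^2)t+O(t^3)$, and the MLE of $t$ is a sample correlation. Thus $v_{12}\to(1-r^2)^2$ as $t\to0$. At $r=0.8$, knowing the graph is worth a sample more than seven times as large.

### 2.2 Minimax inefficiency

We make one assumption on the spatial covariance.

(A1) The eigenvalues of $\Sigma$ lie in $[\kappa^{-1},\kappa]$, for a known constant $\kappa>1$.

Throughout, $c$ and $C$ denote positive constants that depend only on $\kappa$. Define

$$\mathcal R(G,n,q)=\inf_{\widetilde\zeta}\ \sup_{\mu,\Sigma,T}\ \max_{e\in G}\ \frac{\mathbb E(\widetilde\zeta_e-\zeta_e)^2}{v_e/N}. \tag{2}$$

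The infimum is over all estimators, biased or not, which may use $G$. The supremum is over all parameters that satisfy (A1) and $\Omega\in\mathcal L$.

## 3 Computation

Assume that $n\ge5$. Divide the contrasts into folds $\mathcal D_1,\dots,\mathcal D_4$, with sizes $m_a$ that differ by at most one. Put $N_a=m_aq$ and $\pi_a=N_a/N$, and read fold indices modulo four. Let $F^\circ=F-p^{-1}(\operatorname{tr}F)I$. Algorithm 1 gives the estimator, and the following subsections define its components $P_a$, $\phi$ and $g_e$.

> **Algorithm 1.** For $r=1,\dots,4$:
>
> 1. Compute $\widehat T=(m_{r+1}p)^{-1}\sum_{l\in\mathcal D_{r+1}}Y_l^\top Y_l$.
> 2. For the other folds, compute $S_a=N_a^{-1}\sum_{l\in\mathcal D_a}Y_l\widehat T^{-1}Y_l^\top$.
> 3. Set $B=\phi(P_{r+2})$ and $P=P_{r+3}$.
> 4. Set $\widehat\Omega_r=P-\mathcal H_B^{-1}\Pi\{(S_rP)^\circ B\}$.
>
> Return $\widehat\zeta_e=\sum_r\pi_r\,g_e(\widehat\Omega_r)$ for $e\in G$.

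When $T$ is known, we use $T$ in place of $\widehat T$ and $S_rP-I$ in place of $(S_rP)^\circ$. In that case we also return $\widehat\Omega=\sum_r\pi_r\widehat\Omega_r$.

### 3.1 Unbiased pilot estimator

Enlarge the set of neighbors of node $i$ to a set $J_i$ of exactly $d$ nodes, using nodes among $i+1,\dots,i+d$ modulo $p$. Each node belongs to at most $2d$ of these sets. Put $\bar J_i=J_i\cup\{i\}$, and let $u_i$ be the $i$th coordinate vector. Define

$$w_i=\frac{N_a-d-2}{N_a}\,\{(S_a)_{\bar J_i\bar J_i}\}^{-1}u_i,\qquad P_a=\Pi[w_1,\dots,w_p], \tag{3}$$

where $w_i$ is extended by zeros. Up to its constant, $w_i$ is the familiar neighborhood regression estimator. Giving all the $J_i$ the same size ensures that imperfect whitening multiplies the mean of every column by the same number. Such a factor does not affect partial correlations.

### 3.2 Weighted linear correction

Fix an infinitely differentiable $\phi:\mathbb R\to[(2\kappa)^{-1},2\kappa]$ that equals $1/x$ on $[\kappa^{-1},\kappa]$ and equals one outside a compact set. It acts on symmetric matrices through their eigenvalues. Thus $B$ is always well conditioned, even if $P_{r+2}$ is indefinite.

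Step 4 uses the estimating equation $\Sigma\Omega=I$, which also underlies the D-trace loss (Zhang and Zou, 2014) and score matching (Forbes and Lauritzen, 2015). The weight $B$ makes the correction efficient. Its linearity in $P$ preserves unbiasedness, which a Newton step on the likelihood would not. Estimating different nuisance quantities on different folds follows Newey and Robins (2018).

Under (A1), $|\zeta_e|\le\log\kappa$. We set $g_e(F)=\zeta_e(F)$ if the $2\times2$ block of $F$ on $e$ is positive definite and $|\zeta_e(F)|\le2\log\kappa$. Otherwise we set $g_e(F)=0$. We estimate $v_e$ by

$$\widehat v_e=\min\{1,\,2\langle\widehat A_e,\mathcal H_B^{-1}\widehat A_e\rangle\},\qquad \widehat A_e=\nabla\zeta_e(\widehat\Omega_1),$$

with $B$ taken from $r=1$. We put $\widehat v_e=1$ if the block of $\widehat\Omega_1$ on $e$ is not positive definite.

### 3.3 Graph selection

For unknown graphs we use forward–backward selection, in the spirit of Zhang (2011). Let $S^{(k)}$ be the matrix $S_1$ of group $k$, computed with $r=1$. For node $i$ and a set $J\not\ni i$, define

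$$\mathcal F_i(J)=\min_{\operatorname{supp}b_k\subseteq J}\ \frac1{2K}\sum_{k=1}^K(u_i-b_k)^\top S^{(k)}(u_i-b_k)+\lambda^2|J|,$$

where $\lambda=C_1\sqrt{\log p/N_{\min}}$ and $N_{\min}=\min_k(n_k-1)q$. Start at $J=\emptyset$. Add or delete one node as long as some such move lowers $\mathcal F_i$ by at least $\lambda^2/2$. Then join $i$ to the nodes of the final set.

We call this *joint selection*. *Separate selection* applies the same procedure to one group at a time. In either case, Algorithm 1 is then run on the same data with the selected graph.

### 3.4 Overall computational cost

After the $S_a$ are formed, the pilots cost $O(pd^3)$ operations and $B$ costs $O(p^3)$. The operator $\mathcal H_B$ has condition number at most $16\kappa^4$, and one application costs $O(p^2d)$. Conjugate gradients therefore solve Step 4 at a geometric rate that depends only on $\kappa$. Selection makes at most $2\mathcal F_i(\emptyset)/\lambda^2$ moves at node $i$.

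## 4 Asymptotics

We consider three scenarios, in which successively less is known. The results for the first two hold in finite samples.

### 4.1 Known graph and known temporal covariance

This scenario includes independent Gaussian vectors, for which $q=1$.

**Theorem 1.** *Suppose that (A1) holds, $T$ is known, $n\ge5$ and $N\ge Cd$. Then $\mathbb E\widehat\Omega=\Omega$, and for every $A\in\mathcal L$,*

$$\frac{v(A)}N\ \le\ \operatorname{Var}\langle A,\widehat\Omega\rangle\ \le\ \Big(1+\frac{Cd}N\Big)\frac{v(A)}N .$$

Neither the hypothesis nor the factor $1+Cd/N$ involves $p$. The model has $p+|G|$ parameters, yet the shortfall from the information bound amounts to $O(d)$ observations. The graph need not be decomposable, and no $\ell_\infty$ operator norm is restricted.

Since the inequality holds in every direction, it also covers all quadratic losses. For the loss used in the simulations of Zhu and Li (2018), it gives

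$$\mathbb E\operatorname{tr}\{(\Sigma\widehat\Omega-I)^2\}=\{1+O(d/N)\}\,\frac{2(p+|G|)}N .$$

### 4.2 Known graph and unknown temporal covariance

Our main result gives matching bounds on (2).

**Theorem 2.** *Let $G$ be any graph with $d\ge1$, and define $\varepsilon$ by (1).*

*(i) If $n\ge5$ and $\varepsilon\le c$, then under (A1), for every $T$ and every $e\in G$,*

$$\mathbb E(\widehat\zeta_e-\zeta_e)^2\le(1+C\varepsilon)\frac{v_e}N,\qquad |\mathbb E\widehat\zeta_e-\zeta_e|\le\frac CN .$$

*(ii) For all $n\ge2$ and $q\ge1$,*

$$\mathcal R(G,n,q)\ \ge\ 1+c\min(\varepsilon,1)-\frac CN .$$

*Consequently, along any sequence with $n\ge5$ and $N\to\infty$, we have $\mathcal R\to1$ if and only if $\varepsilon\to0$. If $T$ is known, the same statements hold with $\varepsilon=d/N$.*

Once $d$ exceeds a constant, the last term in (ii) is absorbed, and $\mathcal R-1\asymp\varepsilon$ in the range of (i).

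The two parts of $\varepsilon$ have different sources. The first arises because a diagonal entry of $\Omega$ contains a sum of $d$ squared regression coefficients. The second is the cost of learning a $q\times q$ covariance from $(n-1)p$ rows, and it decreases as nodes are added.

### 4.3 Multiple unknown graphs

Let $G_k$ be the true graph of group $k$, assumed nonempty, and let $G^u=\bigcup_kG_k$. Here $N_k=(n_k-1)q$. Consider the signal conditions

$$\min_{e\in G_k}|\omega_{ke}|\ge C_2\sqrt{\frac{\log p}{N_k}},\qquad k=1,\dots,K, \tag{4}$$

and

$$\min_{e\in G^u}\Big(\sum_{k=1}^K\omega_{ke}^2\Big)^{1/2}\ge C_2\sqrt{\frac{K\log p}{N_{\min}}} . \tag{5}$$

We also impose the following condition.

(A2) All $n_k\ge5$, $p\to\infty$, $K\le p$, $K=o(N_{\min})$, and $\max_kq/(n_kp)\to0$.

**Theorem 3.** *There are constants $C_1,C_2$, depending only on $\kappa$, for which the following holds. Assume (A1) in each group, and (A2). Use either separate selection under (4), with target graphs $G_k$, or joint selection under (5), with target graph $G^u$ in every group.*

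*Then all target graphs are recovered with probability tending to one. Moreover, let $(a_1,\dots,a_K)\ne0$, and let $e$ belong to the target graph of every group with $a_k\ne0$. Then*

$$\frac{\sum_ka_k(\widehat\zeta_{ke}-\zeta_{ke})}{\big(\sum_ka_k^2\,\widehat v_{ke}/N_k\big)^{1/2}}\ \xrightarrow{d}\ N(0,1),\qquad \frac{\sum_ka_k^2\,\widehat v_{ke}/N_k}{\sum_ka_k^2\,v_{ke}/N_k}\ \xrightarrow{P}\ 1,$$

*where $v_{ke}$ is the oracle variance for the target graph. The convergence is uniform in the parameters, the edge and the weights.*

Conditions (4) and (5) are of no larger order than conditions (7) and (9) of Zhu and Li (2018). Theorem 3 has no counterpart of their assumptions (A2) and (A3), and it allows degrees of order $N/\log p$.

Under (5), an edge may be weak or absent in any particular group. The theorem thus gives uniformly valid intervals for differences between groups. Some condition that locates the graph is needed, since otherwise root-$N$ estimation requires $d=O(\sqrt N/\log p)$ (Ren et al., 2015).

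The last result shows that the constrained MLE cannot replace Algorithm 1.

**Proposition 1.** *Let $G$ be a star with $d$ edges, where $d^2/N\to\infty$ and $d\log p=o(N)$. There are parameters with $T\propto I$ that satisfy (A1) and (4), and an edge $e$, such that the MLE $\widehat\Omega^{\rm ML}$ constrained to $G$ satisfies $\sqrt N\,|\zeta_e(\widehat\Omega^{\rm ML})-\zeta_e|\to\infty$ in probability.*

## 5 Discussion

We have determined when the oracle information bound of a well-conditioned Gaussian graphical model can be attained, and the order of the remaining inefficiency. The graph enters the answer only through its maximum degree.

Our assumptions differ from those of Zhu and Li (2018) in some respects that should be kept in mind. Assumption (A1) concerns the covariance rather than the correlation matrix, so the node variances must be comparable. The algorithm uses the bound $\kappa$ and five subjects per group. We allow any temporal covariance but need $q=o(np)$. Theorem 2 shows that this is necessary for efficiency, although their selection results do not require it.

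Unlike their estimator, ours is not constrained to be positive definite. In the setting of Theorem 1, projecting $\widehat\Omega$ onto the convex parameter set restores positive definiteness without increasing the Frobenius error. We have not proved entrywise efficiency for that projection. We have also not optimized the constants or examined performance numerically.

# Supplementary Appendix

Section A establishes four lemmas. Sections B to D prove the three theorems, and Section E proves Proposition 1.

## A Technical lemmas in preparation for Theorems 1 to 3

Replacing every $Y_l$ by $Y_lT^{-1/2}$ leaves the $S_a$ unchanged. We therefore take $T=I$ when analyzing the estimator. Stacking the $Y_l^\top$ of fold $a$ gives an $N_a\times p$ matrix $Z$ with independent $N(0,\Sigma)$ rows, and

$$S_a=Z^\top UZ/N_a,\qquad U=I_{m_a}\otimes\widehat T^{-1}.$$

Note that $N/7\le N_a\le N$. Put $\chi=\max(\|\widehat T\|,\|\widehat T^{-1}\|)$ and $\theta=\|\widehat T-I\|$. In this section, $x\lesssim y$ means $x\le C\chi^jy$ for an absolute integer $j$. When $T$ is known, $\chi=1$ and $\theta=0$.

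We use four standard facts.

(F1) Let $z_1,\dots,z_s$ be independent $N(0,I_b)$ vectors, and let $\lambda_l\in[\kappa^{-1},\kappa]$ have average one. Put $V=s^{-1}\sum_l\lambda_lz_lz_l^\top$. For fixed $j$ and $s\ge C_jb$,

$$\mathbb E\|V-I\|^j\le C_j(b/s)^{j/2},\qquad \mathbb E\|V^{-1}\|^j\le C_j,\qquad \mathbb P(\|V-I\|>1/2)\le2e^{-cs}.$$

See Vershynin (2018, Chapter 4), and Chen and Dongarra (2005) for the lower tail of the smallest eigenvalue.

(F2) For fixed $F$ and symmetric $U$, $\operatorname{Var}\langle F,Z^\top UZ/N_a\rangle\le2\kappa^2\|U\|^2\|F\|_F^2/N_a$.

(F3) The Gaussian Poincaré inequality gives $\mathbb E|f-\mathbb Ef|^j\le C\,\mathbb E\|\nabla f\|_F^j$ for $f=f(Z)$ and $j=2,4$ (Pisier, 1986).

(F4) Suppose that a smooth scalar model has Fisher information at most $\mathcal I$. Let the prior density be smooth, vanish at the ends of its compact support, and have information $\mathcal I_0$. Then the Bayes quadratic risk for a smooth function $\zeta(z)$ is at least $\{\mathbb E\zeta'(z)\}^2/(\mathcal I+\mathcal I_0)$ (Gill and Levit, 1995).

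Let $\mathbb E_i$ denote conditional expectation given all columns of $Z$ except the $i$th. The first lemma supplies the near orthogonality. It is related to the variance bound for Gaussian divergences; see Bellec and Zhang (2021).

**Lemma A.1.** *If $f_1,\dots,f_p$ and their weak gradients are square integrable functions of $Z$, then*

$$\mathbb E\Big\{\sum_i(f_i-\mathbb E_if_i)\Big\}^2\le\kappa^3\sum_i\mathbb E\|\nabla f_i\|_F^2 .$$

**Proof of Lemma A.1.** Let $f^{(j)}$ be the component of $f$ in the $j$th Wiener chaos. Then

$$\sum_jj\,\mathbb E(f^{(j)})^2=\mathbb E\|(\nabla f)\Sigma^{1/2}\|_F^2 .$$

Also $\mathbb E_i$ preserves each chaos, because it conditions on linear functions of $Z$ (Janson, 1997, Chapter 4).

Given the other columns, column $i$ is Gaussian with covariance $\omega_{ii}^{-1}I\preceq\kappa I$. For $g$ in the $j$th chaos, the conditional Poincaré inequality therefore gives

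$$\sum_i\mathbb E(g-\mathbb E_ig)^2\le\kappa\,\mathbb E\|\nabla g\|_F^2\le\kappa^2j\,\mathbb Eg^2 .$$

Take $g=\sum_i(f_i^{(j)}-\mathbb E_if_i^{(j)})$. Since $\mathbb E_i$ is self-adjoint,

$$\mathbb Eg^2=\sum_i\mathbb E\{(g-\mathbb E_ig)f_i^{(j)}\}\le(\kappa^2j\,\mathbb Eg^2)^{1/2}\Big\{\sum_i\mathbb E(f_i^{(j)})^2\Big\}^{1/2}.$$

Thus $\mathbb Eg^2\le\kappa^2j\sum_i\mathbb E(f_i^{(j)})^2$. Summing over $j$ proves the lemma. □

**Lemma A.2.** *Hold $U$ fixed, and let $N\ge Cd$. There is a number $\gamma$, depending only on $U$ and $d$ and lying between the extreme eigenvalues of $U^{-1}$, such that $\Delta=P_a/\gamma-\Omega$ has mean zero. For fixed matrices $A$ and $F$,*

$$\mathbb E\langle A,\Delta\rangle^2\lesssim\frac{\|\Pi A\|_F^2}N,\qquad \mathbb E\|\Delta F\|_F^2\lesssim\frac dN\|F\|_F^2,\qquad \mathbb E\Big(\frac{\langle\Sigma,\Delta\rangle}p\Big)^4\lesssim\frac1{N^2}. \tag{S1}$$

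**Proof of Lemma A.2.** We first compute the mean. Fix $i$, and put $J=J_i$ and $\nu=N_a-d-2$. Column $i$ of $Z$ equals $Z_J\beta+\omega_{ii}^{-1/2}\xi$, where $\xi\sim N(0,I)$ is independent of the other columns and $\Omega u_i=\omega_{ii}(u_i-\beta)$. Define

$$\Psi=(Z_J^\top UZ_J)^{-1}Z_J^\top U,\qquad Q=U(I-Z_J\Psi).$$

Block inversion in (3) gives

$$w_i=\frac{\nu}{\xi^\top Q\xi}\big(\Omega u_i-\omega_{ii}^{1/2}\Psi\xi\big).$$

The second term is odd in $\xi$. Hence

$$\mathbb E_iw_i=h_i\,\Omega u_i,\qquad h_i=\mathbb E_i\frac{\nu}{\xi^\top Q\xi}.$$

Now $\xi^\top Q\xi=\min_b(\xi-Z_Jb)^\top U(\xi-Z_Jb)$ depends on $Z_J$ only through its column space. That space is uniformly distributed among $d$-dimensional subspaces, whatever $i$ and $\Sigma$ are. So $\gamma=\mathbb Eh_i$ depends only on $U$ and $d$, and $\mathbb EP_a=\gamma\Omega$.

The minimum lies between $\lambda_{\min}(U)$ and $\lambda_{\max}(U)$ times its unweighted version. The latter is chi-squared with $N_a-d$ degrees of freedom, and its reciprocal has mean $1/\nu$. This gives the range of $\gamma$, and also $\mathbb E_i(\xi^\top Q\xi)^{-4}\lesssim N^{-4}$.

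Next we bound the fluctuation about the conditional means. Let $a_i$ be the $i$th column of $\Pi A$, and put $f_i=a_i^\top w_i$. Then $\langle A,P_a\rangle=\sum_if_i$. With $\Gamma=Z_{\bar J_i}^\top UZ_{\bar J_i}$, we have $f_i=\nu a_i^\top\Gamma^{-1}u_i$, and differentiation gives

$$\|\nabla f_i\|_F\le2\nu\chi^{1/2}\|\Gamma^{-1}\|^{3/2}\|a_i\| .$$

The same bound holds when $\Gamma$ is replaced by $\Gamma+\delta I$ in $f_i$. Letting $\delta\downarrow0$ justifies weak differentiability. By (F1),

$$\mathbb E\|\nabla f_i\|_F^j\lesssim N^{-j/2}\|a_i\|^j,\qquad j=2,4. \tag{S2}$$

Lemma A.1 now shows that $\mathbb E\{\sum_i(f_i-\mathbb E_if_i)\}^2\lesssim\|\Pi A\|_F^2/N$.

It remains to treat $\sum_i\mathbb E_if_i=\sum_ih_i\,a_i^\top\Omega u_i$. The derivative of $\xi^\top Q\xi$ with respect to $Z_J$, in direction $F$, is $-2\xi^\top QF\Psi\xi$. The matrix $QF\Psi$ has rank at most $d$, so

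$$\mathbb E_i(\xi^\top QF\Psi\xi)^2\le(d+2)\|QF\Psi\|_F^2\lesssim d\,\|\Psi\|^2\|F\|_F^2 .$$

By Cauchy–Schwarz, $\|\nabla h_i\|_F^2\lesssim d\|\Psi\|^2/N^2$. By (F1), $\mathbb E\|\Psi\|^2\lesssim1/N$. Each column of $Z$ enters at most $2d$ of the $h_i$, so (F3) gives

$$\operatorname{Var}\Big(\sum_i\mathbb E_if_i\Big)\lesssim d\cdot\frac d{N^3}\sum_i\|a_i\|^2\le\frac{\|\Pi A\|_F^2}N .$$

This proves the first bound in (S1).

For the second bound, let $x$ be a column of $F$ and apply the first with $A=u_ix^\top$. Then sum over $i$, using $\sum_i\|\Pi(u_ix^\top)\|_F^2\le(d+1)\|x\|^2$. For the third, take $A=\Sigma$, so that $\|a_i\|\le\kappa$. Apply (F3) and (S2) to each $f_i$, and then Minkowski's inequality to their average. □

**Lemma A.3.** *Let $P$ be a random symmetric matrix with $\mathbb E\|(P-\Omega)x\|^2\le\sigma^2\|x\|^2$ for every fixed $x$. Then $\mathbb E\|\{\phi(P)-\Sigma\}F\|_F^2\le C\sigma^2\|F\|_F^2$ for every fixed $F$.*

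**Proof of Lemma A.3.** Write $\phi(x)=1+\int e^{\mathrm itx}\widehat\phi(t)\,dt$, where $\widehat\phi$ decreases rapidly. Duhamel's formula gives

$$(e^{\mathrm itP}-e^{\mathrm it\Omega})F=\mathrm i\int_0^te^{\mathrm i(t-s)P}(P-\Omega)\,e^{\mathrm is\Omega}F\,ds .$$

The left factor in the integrand is unitary, and $e^{\mathrm is\Omega}F$ is deterministic. The hypothesis extends to complex vectors by separating real and imaginary parts. Hence the root mean square Frobenius norm of this expression is at most $|t|\sigma\|F\|_F$. Integrate against $|\widehat\phi(t)|$ and use $\phi(\Omega)=\Sigma$. □

For round $r$, let $\gamma_r$ and $\Delta_r$ be the quantities of Lemma A.2 for the pilot $P_{r+3}$. Define

$$D_r=\widehat\Omega_r/\gamma_r-\Omega,\qquad W_r^0=N_r^{-1}\sum_{l\in\mathcal D_r}Y_lY_l^\top-\Sigma,\qquad L_r=-\mathcal H^{-1}\Pi W_r^0 .$$

If $T$ is unknown, put $\alpha_r=\langle\Sigma,\Delta_r\rangle/p$ and $\alpha_r'=\langle\Omega,W_r^0\rangle/p$. If $T$ is known, then $\gamma_r=1$, and we put $\alpha_r=\alpha_r'=0$ and $\varepsilon=d/N$. Finally, let

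$$\ell_A=\sum_r\pi_r\langle A,L_r\rangle .$$

This is an average of $N$ independent centered terms, and $\mathbb E\ell_A^2=v(A)/N$.

**Lemma A.4.** *If $\varepsilon\le c$, then $\mathbb ED_r=0$ and, for all $A\in\mathcal L$,*

$$D_r=L_r+(\alpha_r+\alpha_r')\Omega+R_r,\qquad \mathbb E\langle A,R_r\rangle^2\le\frac{C\varepsilon}N\|A\|_F^2, \tag{S3}$$

$$\mathbb E\Big\{\ell_A\sum_r\pi_r\langle A,D_r\rangle\Big\}=\mathbb E\ell_A^2 . \tag{S4}$$

**Proof of Lemma A.4.** Suppose first that $T$ is unknown. Condition on $\widehat T$ and omit the index $r$. Put $\tau=\operatorname{tr}(\widehat T^{-1})/q$ and $W=S_r-\tau\Sigma$. Then $B$, $\Delta$ and $W$ are independent, and $\Delta$ and $W$ are centered. Moreover, $|\tau-1|$, $|\gamma-1|$ and $\|U-I\|$ are all $\lesssim\theta$.

Define

$$M_B=\mathcal H_B^{-1}A,\qquad V_B=(M_BB)^\circ,\qquad M=\mathcal H^{-1}A,\qquad V=(M\Sigma)^\circ .$$

Step 4 of the algorithm says that $\langle A,\widehat\Omega_r\rangle=\langle A,P\rangle-\langle V_B,S_rP\rangle$. We have

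$$S_rP/\gamma=\tau I+\tau\Sigma\Delta+W\Omega+W\Delta,$$

and $V_B$ has trace zero. Therefore

$$\langle A,D\rangle=\langle A-\tau\Sigma V_B,\Delta\rangle-\langle V_B\Omega,W\rangle-\langle V_B\Delta,W\rangle . \tag{S5}$$

Each term has conditional mean zero.

Since $\Omega\in\mathcal L$, we have $\operatorname{tr}(M\Sigma)=\langle\mathcal HM,\Omega\rangle=\langle A,\Omega\rangle$. Thus $V=M\Sigma-p^{-1}\langle A,\Omega\rangle I$. Using $\Delta\in\mathcal L$, we get

$$\langle A-\Sigma V,\Delta\rangle=\alpha\langle A,\Omega\rangle,\qquad -\langle V\Omega,W^0\rangle=\langle A,L\rangle+\alpha'\langle A,\Omega\rangle .$$

Subtracting these from (S5) leaves

$$\langle A,R\rangle=\langle\Sigma(V-\tau V_B),\Delta\rangle+\langle(V-V_B)\Omega,W\rangle+\langle V\Omega,W^0-W\rangle-\langle V_B\Delta,W\rangle . \tag{S6}$$

To control $V_B-V$, note that

$$M_B-M=\mathcal H_B^{-1}\Pi\{(\Sigma-B)M\Sigma+BM(\Sigma-B)\}.$$

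Both $B$ and $\mathcal H_B^{-1}$ have norm at most $C$, and $M$ is symmetric. Hence $\|V_B\|_F\le C\|A\|_F$, and

$$\|M_B-M\|_F+\|V_B-V\|_F\le C\|(B-\Sigma)M\|_F .$$

By Lemma A.2, the matrix $P_{r+2}$ satisfies the hypothesis of Lemma A.3 with $\sigma^2\lesssim d/N+\theta^2$. Since $M$ is deterministic,

$$\mathbb E\|M_B-M\|_F^2+\mathbb E\|V_B-V\|_F^2\lesssim(d/N+\theta^2)\|A\|_F^2 . \tag{S7}$$

We now bound the four terms of (S6). For the first, use the first bound in (S1) given $B$, and then (S7). For the second, use (F2) and (S7). For the third, use (F2) with $U-I$ in place of $U$. For the fourth, (F2) bounds the second moment by a multiple of $\mathbb E\|\Delta V_B^\top\|_F^2/N$, and the second bound in (S1) applies given $B$. Altogether,

$$\mathbb E\{\langle A,R\rangle^2\mid\widehat T\}\lesssim(d/N+\theta^2)\|A\|_F^2/N .$$

By (F1), $\mathbb E\chi^j\le C$ and $\mathbb E(\chi^j\theta^2)\le Cq/(mp)$ for the fixed exponent $j$ involved. This proves (S3).

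If $T$ is known, the same calculation applies with $V_B=M_BB$, $V=M\Sigma$ and $\tau=\gamma=1$.

For (S4), consider the exponential family with precision $\Omega+tM$ and temporal covariance $I$, for small $t$. In this family $\gamma_r$ is a statistic, because it depends only on $\widehat T$, the fold size and $d$. The proof that (S5) has mean zero uses neither the trace normalization nor the accuracy of $B$. Hence the square integrable statistic $\sum_r\pi_r\langle A,\widehat\Omega_r\rangle/\gamma_r$ has mean $\langle A,\Omega+tM\rangle$ throughout the family.

The score at $t=0$ is $N\ell_A/2$. Differentiating the mean shows that the left side of (S4) equals $2\langle A,M\rangle/N=v(A)/N$. □

## B Proof of Theorem 1

By Lemma A.4, $\widehat\Omega$ is unbiased and

$$\langle A,\widehat\Omega-\Omega\rangle=\ell_A+\bar R,\qquad \bar R=\sum_r\pi_r\langle A,R_r\rangle .$$

By (S4), $\mathbb E(\ell_A\bar R)=0$. The variance is therefore $v(A)/N+\mathbb E\bar R^2$. By (S3), $\mathbb E\bar R^2\le Cd\|A\|_F^2/N^2$. The result follows from $v(A)\ge2\kappa^{-2}\|A\|_F^2$. □

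## C Proof of Theorem 2

The proof has three steps. The first establishes the upper bound. The second and third give lower bounds for the two parts of $\varepsilon$.

**Step 1: the upper bound.** Scale invariance of $\zeta_e$ gives $\langle A_e,\Omega\rangle=0$. By (A1), $c\le\|A_e\|_F\le C$, and so $v_e\ge c$. For a symmetric matrix $x$, let $|x|$ be the Euclidean norm of its three entries on $e$. Define

$$\psi(x)=g_e(\Omega+x)-\zeta_e-\langle A_e,x\rangle,$$

and let the bilinear form $\mathcal Q$ be half the Hessian of $\zeta_e$ at $\Omega$.

The function $g_e$ is bounded. It has three bounded derivatives within a distance $2\delta$ of $\Omega$, where $\delta$ depends only on $\kappa$. Consequently

$$|\psi(x)|\le C\min(|x|,|x|^2), \tag{S8}$$

$$|\psi(y+R)-\mathcal Q(y,y)|\le C\{|y|^3+|y||R|+\min(|R|,|R|^2)\}. \tag{S9}$$

Indeed, (S9) is Taylor's theorem when $|y|,|R|\le\delta$. Otherwise its left side is at most $C(1+|y|^2+|R|)$, which is bounded by a multiple of its right side.

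Put $\ell=\ell_{A_e}$, $x_r=L_r+\alpha_r'\Omega$ and $y_r=x_r+\alpha_r\Omega$. The variable $\ell$ and the three entries of $x_r$ are averages of independent centered Gaussian quadratic forms with bounded variances. Together with (S1) and (F1), this gives

$$\mathbb E\ell^4+\mathbb E|y_r|^4\le C/N^2 .$$

Also $D_r=y_r+R_r$, $\mathbb E|R_r|^2\le C\varepsilon/N$ and $\varepsilon\ge1/N$.

Since $g_e(\widehat\Omega_r)=g_e(\Omega+D_r)$, we have

$$\widehat\zeta_e-\zeta_e=\ell+\bar R+\bar\psi,\qquad \bar R=\sum_r\pi_r\langle A_e,R_r\rangle,\qquad \bar\psi=\sum_r\pi_r\psi(D_r).$$

Lemma A.4 gives $\mathbb E\bar R=\mathbb E(\ell\bar R)=0$. By (S8), $|\psi(D_r)|$ is bounded both by $C|D_r|^2$ and by $C(|y_r|^2+|R_r|)$. Hence

$$|\mathbb E(\bar R+\bar\psi)|\le C/N,\qquad \mathbb E(\bar R+\bar\psi)^2\le C\varepsilon/N . \tag{S10}$$

It remains to show that $|\mathbb E(\ell\bar\psi)|\le C\varepsilon/N$. We have $|\ell|\min(|R|,|R|^2)\le|R|^2+\ell^2|R|$. Thus (S9) and Hölder's inequality yield

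$$\mathbb E\big|\ell\{\psi(D_r)-\mathcal Q(y_r,y_r)\}\big|\le C\big(N^{-2}+\varepsilon^{1/2}N^{-3/2}+\varepsilon N^{-1}\big)\le C\varepsilon/N .$$

Scale invariance gives $\mathcal Q(\Omega,\Omega)=0$, so

$$\mathcal Q(y_r,y_r)=\mathcal Q(x_r,x_r)+2\alpha_r\mathcal Q(x_r,\Omega).$$

The expectation $\mathbb E\{\ell\,\mathcal Q(x_r,x_r)\}$ consists of third moments of averages of independent centered terms, and is $O(N^{-2})$.

Finally, $x_r$ is centered and depends only on fold $r$, while $\alpha_r$ is centered and depends only on the other folds. Splitting $\ell$ into the part from fold $r$ and the rest shows that $\mathbb E\{\ell\alpha_r\mathcal Q(x_r,\Omega)\}=0$. Therefore

$$\mathbb E(\widehat\zeta_e-\zeta_e)^2\le v_e/N+C\varepsilon/N,$$

which proves (i).

**Step 2: the cost of the degree.** Since $v_e\le1$, the ratio $\mathcal R$ is at least $N$ times any Bayes risk for a single $\zeta_e$. We may restrict attention to estimators bounded by $\log\kappa$.

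Give $\mu$ the prior $N(0,tI)$ and let $t\to\infty$. Given $(\Sigma,T)$, the sample mean is independent of the contrasts, and its law approaches $N(0,tI)$ in total variation. By bounded convergence, it suffices to bound Bayes risks based on the contrasts alone.

Label the nodes so that node 1 is adjacent to $2,\dots,d+1$. Put $s=\min(d,N)-1$ and $T=I$. Let nodes 1 and 2 have marginal precision matrix

$$\Omega(z)=\begin{pmatrix}\cosh z&-\sinh z\\-\sinh z&\cosh z\end{pmatrix}. \tag{S11}$$

For $j=3,\dots,s+2$, let node $j$ equal $\beta_j$ times node 1 plus independent standard normal noise. Let all other nodes be independent standard normal. The full precision matrix lies in $\mathcal L$. With $b=\|\beta\|^2$, its first diagonal entry is $\cosh z+b$, so

$$\zeta_{12}=\zeta(z,b)=\operatorname{artanh}\frac{\tanh z}{\sqrt{1+b/\cosh z}} .$$

Give $z$ a prior as in (F4) on $[z_0,2z_0]$. For $\beta$, use the standard mixture for quadratic functionals (Ingster and Suslina, 2003), independently of $z$. With probability $1/2$, let $\beta=0$. Otherwise, let its entries be independent uniform signs times $\sqrt{b_1/s}$, where $b_1=c_1\sqrt s/N$. If $s=0$, there is no $\beta$ and $b=b_1=0$.

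For small constants $z_0$ and $c_1$, all these matrices are close to $I$. They satisfy (A1), also after the trace normalization, which only rescales $T$.

The likelihood is a function of $z$ times a function of $\beta$. Thus $z$ and $b$ are independent given the data $Y$, and the information for $z$ is $N$. Let $\varpi$ be the posterior probability that $\beta\ne0$. The Bayes risk is

$$\mathbb E\operatorname{Var}(\zeta_{12}\mid Y,b)+\mathbb E\Big[\varpi(1-\varpi)\,\big(\mathbb E\{\zeta(z,0)-\zeta(z,b_1)\mid Y\}\big)^2\Big]. \tag{S12}$$

Since $\partial_z\zeta=1+O(b)$, the first term is at least $(1-Cb_1)/(N+\mathcal I_0)$ by (F4). In the second term, $\zeta(z,0)-\zeta(z,b_1)\ge cb_1$ on the support of the prior.

Suppose that $s\ge1$, and let $x\in\mathbb R^N$ contain the observations of node 1. By Markov's inequality, $\|x\|^2\le4N$ with probability at least $1/2$. Given such an $x$, the chi-squared divergence of the sign mixture from the model $\beta=0$ is

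$$\cosh^s(\|x\|^2b_1/s)-1\le\exp(8c_1^2)-1\le1$$

for small $c_1$. The two conditional densities $f_0,f_1$ are then within $1/2$ in total variation. It follows that

$$\mathbb E\{\varpi(1-\varpi)\mid x\}=\frac12\int\frac{f_0f_1}{f_0+f_1}\ge\frac14\int\min(f_0,f_1)\ge\frac18 .$$

The second term of (S12) is therefore at least $cb_1^2$. We conclude that

$$\mathcal R\ge1+\frac{cs-C\sqrt s-C}N\ge1+c\min\Big(\frac dN,1\Big)-\frac CN . \tag{S13}$$

This argument also applies when $T$ is known.

**Step 3: the cost of the temporal covariance.** Use (S11) with $\beta=0$ and the same prior for $z$. Independently, let $T^{-1}=Z_0^\top Z_0$, where $Z_0$ is a standard Gaussian $q\times q$ matrix.

Stack the contrasts into an $mp\times q$ matrix $Y$. Its row precision is $\Theta=\exp(-zJ)$, where $J=I_m\otimes(u_1u_2^\top+u_2u_1^\top)$, and $\det\Theta=1$. Put $h=mp+q$. Integrating out $T$ gives a density proportional to $\det(I+Y^\top\Theta Y)^{-h/2}$, with a normalizing constant free of $z$. The score is $(h/2)\operatorname{tr}(JO)$, where

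$$O=\Theta^{1/2}Y(I+Y^\top\Theta Y)^{-1}Y^\top\Theta^{1/2}=Z_1(Z_0^\top Z_0+Z_1^\top Z_1)^{-1}Z_1^\top .$$

Here $Z_1=\Theta^{1/2}YT^{-1/2}$ is standard Gaussian and independent of $Z_0$.

Thus $O$ is a principal block of a uniformly distributed rank-$q$ projection in $\mathbb R^h$. Its off-diagonal entries have variance $q(h-q)/\{h(h-1)(h+2)\}$. The $m$ entries that occur in $\operatorname{tr}(JO)$ involve disjoint index pairs, so they are uncorrelated by sign symmetry. The information for $z$ is therefore

$$N\,\frac{h(h-q)}{(h-1)(h+2)}\le N\,\frac{mp}{mp+q}.$$

By (F4) and the inequality $1/x\ge2-x$,

$$\mathcal R\ge\Big(\frac{mp}{mp+q}+\frac{\mathcal I_0}N\Big)^{-1}\ge1+\frac q{mp+q}-\frac{\mathcal I_0}N .$$

Averaging this bound with (S13) proves (ii). The final equivalence follows from (i) and (ii). □

## D Proof of Theorem 3

We first prove that selection succeeds, and then derive the limit distribution.

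**Step 1: selection.** Consider joint selection, and write $N=N_{\min}$. For separate selection the argument is the same with one group at a time, and the probability bounds below allow a union over $K\le p$ groups. Let $d$ be the maximum degree of the target graph. Every row of $\Omega_k$ has norm at most $\kappa$, so the signal condition implies

$$1\le d\le\frac{\kappa^2N}{C_2^2\log p}. \tag{S14}$$

Put $\Lambda=3\kappa$ and $t_0=c_2N/\log p$, with $c_2$ small. Apply (F1) to the whitening matrices, and to the unweighted sample covariance on each set of at most $t_0$ nodes. A union bound shows that, with probability tending to one, every principal submatrix of every $S^{(k)}$ of size at most $t_0$ has its eigenvalues in $[\Lambda^{-1},\Lambda]$. Here $N/\log p$ is large enough by (S14), provided that $C_2$ is large.

Fix node $i$, with target neighborhood $J^0$. For an array $b=(b_{kj})$, write

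$$|b_j|^2=K^{-1}\sum_kb_{kj}^2,\qquad \|b\|^2=\sum_j|b_j|^2 .$$

Let $b^J$ be the least squares fit on $J$, and let $\rho^J_{kj}=\{S^{(k)}(b^J_k-u_i)\}_j$. Then $\rho_j^J=0$ for $j\in J$. The population coefficients are $\beta_{kj}=-\omega_{kij}/\omega_{kii}$.

Condition on the whitening fold and on all columns other than $i$. Each $b^{J^0}_{kj}-\beta_{kj}$ and each $\rho^{J^0}_{kj}$, $j\ne i$, is then centered Gaussian. Its variance is at most $C/N$ whenever the whitening bound holds and the eigenvalue bounds hold for sets that exclude $i$. There are at most $2p^3$ such variables over all nodes and groups. With probability tending to one, all are bounded by $\eta=C_3\sqrt{\log p/N}$, where $C_3$ depends only on $\kappa$.

We work on these events. Along the algorithm, $\lambda^2|J|\le\mathcal F_i(\emptyset)\le\Lambda/2$. Together with (S14), this gives $|J|+d+2\le t_0$ when $C_1$ and $C_2$ are large.

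Let $J$ be the final set. Adding $j$ lowers the loss by at least $|\rho_j^J|^2/(2\Lambda)$. Deleting $j$ raises it by at most $\Lambda|b_j^J|^2/2$. The stopping rule therefore implies

$$|\rho_j^J|^2\le3\Lambda\lambda^2\quad(j\notin J\cup\{i\}),\qquad |b_j^J|^2\ge\lambda^2/\Lambda\quad(j\in J).$$

Put $s_+=|J\setminus J^0|$, $s_-=|J^0\setminus J|$ and $\delta=b^J-b^{J^0}$. On $J\cup J^0$ we have $S^{(k)}\delta_k=\rho_k^J-\rho_k^{J^0}$. The eigenvalue bound gives

$$\|\delta\|^2\le\Lambda^2(s_+\eta^2+3s_-\Lambda\lambda^2).$$

On the other hand, the coordinates in the symmetric difference of $J$ and $J^0$ give

$$\|\delta\|^2\ge s_+\lambda^2/\Lambda+s_-\big(\kappa^{-1}C_2\sqrt{\log p/N}-\eta\big)^2 .$$

Choose $C_1>\Lambda^{3/2}C_3$, and then $C_2>\kappa(C_3+\sqrt3\,\Lambda^{3/2}C_1)$. The two bounds force $s_+=s_-=0$. All target graphs are thus recovered with probability tending to one.

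**Step 2: the limit distribution.** By Step 1, we may compute the estimators with the target graphs. They are then independent across groups. By (S14) and (A2), $\max_k\varepsilon_k\to0$.

Put $\sigma^2=\sum_ka_k^2v_{ke}/N_k$, and recall that $c\le v_{ke}\le1$. Let $\ell_k$ be the linear term of Section C for group $k$. By (S10), independence and Cauchy–Schwarz,

$$\mathbb E\Big\{\sum_ka_k(\widehat\zeta_{ke}-\zeta_{ke}-\ell_k)\Big\}^2\le C\sum_k\frac{a_k^2\varepsilon_k}{N_k}+C\Big(\sum_k\frac{|a_k|}{N_k}\Big)^2\le C\sigma^2\Big(\max_k\varepsilon_k+\frac K{N_{\min}}\Big).$$

This is $o(\sigma^2)$. The sum $\sum_ka_k\ell_k$ has variance $\sigma^2$ and consists of independent centered terms. Their third absolute moments add up to at most

$$C\sum_k|a_k|^3/N_k^2\le C\sigma^3N_{\min}^{-1/2}.$$

The Berry–Esseen theorem gives the normal limit.

For the variance estimator, Lemma A.4 and $|\gamma_1-1|\le\theta$ show that the block of $\widehat\Omega_1$ on $e$ is consistent. Hence $\|\widehat A_e-A_e\|_F\to0$ in probability. By (S7), $\|\mathcal H_B^{-1}A_e-\mathcal H^{-1}A_e\|_F\to0$ in probability. Both statements are uniform in $k$.

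Since $0\le\widehat v_{ke}\le1$, it follows that $\max_k\mathbb E|\widehat v_{ke}-v_{ke}|\to0$. The ratio of the weighted variances therefore tends to one, and Slutsky's theorem applies. All bounds are uniform in the parameters, the edge and the weights. □

## E Proof of Proposition 1

Use the star model built from (S11), with $z=z_0$ and $s=d-1$. Take $\beta_j=2C_2\sqrt{\log p/N}$ for every $j$. Then $b\to0$, and (A1) and (4) hold for large $N$.

The constrained likelihood separates into the likelihood of nodes 1 and 2 and the regressions of the other leaves on node 1. Hence the block of $\widehat\Omega^{\rm ML}$ on $\{1,2\}$ is the inverse sample covariance of these two nodes, with

$$\widehat b=\sum_j\widehat\beta_j^2/\widehat\sigma_j^2$$

added to its first diagonal entry. The inverse sample covariance has error $O_P(N^{-1/2})$.

Given the observations $x$ of node 1, the variables $\widehat\beta_j\sim N(\beta_j,\|x\|^{-2})$ and $N\widehat\sigma_j^2\sim\chi^2_{N-1}$ are all independent. Thus

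$$\mathbb E(\widehat b\mid x)=\frac N{N-3}\Big(b+\frac{d-1}{\|x\|^2}\Big),\qquad \operatorname{Var}(\widehat b\mid x)=O_P(N^{-1}).$$

Since $\|x\|^2/N\to\cosh z_0$ and $d/N\gg N^{-1/2}$,

$$\widehat b-b=\{1+o_P(1)\}\frac d{N\cosh z_0}.$$

The derivative $\partial_b\zeta(z_0,0)=-\tfrac12\sinh z_0$ is nonzero. The error in $\zeta_{12}$ is therefore of exact order $d/N$, which proves the claim.

Using the sample correlation matrix, as Zhu and Li (2018) do, only rescales the rows and columns of the MLE. It gives the same partial correlations. □
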